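# When does the Taylor series of entropic optimal transport converge at the fully regularized limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic entropic optimal transport as a function of the inverse regularization parameter $\varepsilon$ near $\varepsilon=0$, where the solution is product measure. For marginals with finite moments, the solution has a Taylor expansion to all orders. On the real line, we prove that it is analytic at $0$ if and only if both marginals are compactly supported or both are Gaussian. In $\mathbb R^d$, under a lower bound on the tails, it is analytic if and only if the problem is a product of these two cases; an example shows that some such hypothesis is needed. For light-tailed marginals on the line, and for transport between a light-tailed measure and a Gaussian in any dimension, the series has radius of convergence zero in all remaining cases. The same holds for the optimal cost after a generic perturbation of the marginals.

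## 1 Introduction

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ and let $\Pi(\mu,\nu)$ be the set of their couplings. For the quadratic cost, entropic optimal transport is the problem

$$P(\varepsilon)=\min_{\gamma\in\Pi(\mu,\nu)}\int\frac{\varepsilon}{2}|x-y|^2\,d\gamma+\eta H_{\mu\otimes\nu}(\gamma),\tag{1.1}$$

where $H_{\mu\otimes\nu}$ is the entropy relative to $\mu\otimes\nu$. The minimizer $\gamma(\varepsilon)$ depends only on $\varepsilon/\eta$, so we set $\eta=1$. It starts from product measure at $\varepsilon=0$ and approaches optimal transport as $\varepsilon\to\infty$.

Most work on this curve concerns large $\varepsilon$ [2, 4, 5]; for the limit $\varepsilon\to0$, see [5, 6]. Hiew, Nenna and Pass [7] showed that, for finitely supported marginals, the curve is governed by an ODE started at $\varepsilon=0$. They computed $P''(0)$, observed that all higher derivatives can be found in the same way, and suggested the resulting Taylor expansion as an application.

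We ask whether this expansion converges. For a fixed discrete problem it does. Its coefficients, however, depend only on moments and pass to the limit when a grid is refined, so the question is really one about general marginals. Two positive cases are available. For compact supports, analyticity at $\varepsilon>0$ was proved by Carlier, Pegon and Tamanini [4, Theorem 2.1], following Carlier and Laborde [3] (see also [15, Section 8.10]), and the implicit function theorem applies at $\varepsilon=0$ as well. For two Gaussians there is an explicit formula [9]. One might expect both to be instances of a general theorem, say for sub-Gaussian marginals.

In this paper we show that there is no such theorem.

> *On the line, for marginals with finite moments that are not point masses, $\gamma(\varepsilon)$ is analytic at $\varepsilon=0$ if and only if both marginals are compactly supported or both are Gaussian.*

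This is Theorem 3.6. Necessity requires only that the density be analytic in $\varepsilon$ at each point of some set of positive Lebesgue measure, with no uniformity in the point. Theorem 3.3 gives the classification in $\mathbb R^d$ under a lower bound on the tails. It shows, for instance, that the curve from a Gaussian to a non-Gaussian measure is never analytic at $0$.

Our second contribution concerns the coefficients themselves. For light tails on the line, and for a Gaussian paired with a light-tailed measure in $\mathbb R^d$, the failure is outright divergence (Theorem 4.2). Divergence of the series of the optimal cost follows for generic marginals (Corollary 4.3).

The heuristic reason is simple. To leading order, one dual potential is $-\log\hat\mu(\varepsilon y)$, where $\hat\mu$ is the Laplace transform. A zero $w_0$ of $\hat\mu$ creates a singularity at $\varepsilon=w_0/y$, and these singularities accumulate at $0$ when $\nu$ is unbounded. A proof must exclude cancellation by the nonlinear corrections. It must also handle laws, such as the Poisson and exponential laws, whose transforms have no zeros.

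Several classical ideas enter. Gaussians are identified by Marcinkiewicz's theorem [12]. We transfer bounds from real to complex $\varepsilon$ as in the Bernstein–Siciak theory of separate analyticity [17]. The dichotomy between convergence and generic divergence for series with polynomial coefficients goes back to Lelong [11], and was used for normal forms by Pérez-Marco [14]. The Gaussian case of Theorem 4.2 is related to Kovalevskaya's divergent solution of the heat equation [10].

Section 2 constructs the Taylor series. Section 3 proves the two classification theorems and Section 4 proves divergence. Section 5 gives examples and records what remains open.

## 2 Entropic transport near the fully regularized limit

### 2.1 The regularized problem

Throughout, **$\mu$ and $\nu$ have finite moments of all orders, and neither is concentrated on an affine hyperplane.** Translating a marginal only translates $\gamma(\varepsilon)$, so we take both to be centered. We write $\Sigma_\mu$ for the covariance matrix, $\hat\mu(w)=\int e^{w\cdot x}d\mu$ for the Laplace transform, and $\Omega_\mu$ for the interior of the convex hull of the support. Note that $0\in\Omega_\mu$. Constants $C$ may change from line to line, but never depend on the order of a Taylor coefficient.

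For all real $\varepsilon$, we have $P(\varepsilon)=\frac\varepsilon2\left(\int|x|^2d\mu+\int|y|^2d\nu\right)-F(\varepsilon)$, where

$$F(\varepsilon)=\max_{\gamma\in\Pi(\mu,\nu)}\ \varepsilon\int x\cdot y\,d\gamma-H_{\mu\otimes\nu}(\gamma).$$

Changing the sign of $\varepsilon$ amounts to reflecting one marginal. It is known [13, Section 4] that $\gamma(\varepsilon)$ is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form

$$\rho_\varepsilon(x,y)=e^{\varepsilon x\cdot y-f(x)-g(y)},$$

that $f$ and $g$ are integrable, and that $F(\varepsilon)=\int f\,d\mu+\int g\,d\nu$. As usual, we define the potentials everywhere by

$$f(x)=\log\int e^{\varepsilon x\cdot y-g(y)}d\nu(y),\qquad g(y)=\log\int e^{\varepsilon x\cdot y-f(x)}d\mu(x).$$

They are convex and finite on $\Omega_\mu$ and $\Omega_\nu$, respectively. Thus $\rho_\varepsilon$ is canonically defined on $\Omega_\mu\times\Omega_\nu$.

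Introduce the probability measures $\alpha_\varepsilon=e^{-f-g(0)}\mu$ and $\beta_\varepsilon=e^{-g-f(0)}\nu$, and the constant $Z_\varepsilon=e^{f(0)+g(0)}$. Then

$$\gamma(\varepsilon)=Z_\varepsilon e^{\varepsilon x\cdot y}\,\alpha_\varepsilon\otimes\beta_\varepsilon,\qquad \rho_\varepsilon(x,y)=\frac{e^{\varepsilon x\cdot y}}{Z_\varepsilon\,\hat\beta_\varepsilon(\varepsilon x)\,\hat\alpha_\varepsilon(\varepsilon y)}.\tag{2.1}$$

Jensen's inequality gives $f\ge-\int g\,d\nu$ and $g\ge-\int f\,d\mu$ everywhere. Since $F(\varepsilon)\le C|\varepsilon|$, it follows that

$$\alpha_\varepsilon\le e^{C|\varepsilon|}\mu,\qquad\beta_\varepsilon\le e^{C|\varepsilon|}\nu,\qquad Z_\varepsilon^{-1}\le e^{C|\varepsilon|}.\tag{2.2}$$

### 2.2 The Taylor series

The symbol $\sim$ denotes an asymptotic expansion to all orders as $\varepsilon\to0$. Formal series with polynomial coefficients are always integrated term by term.

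**Proposition 2.1.** *The quantities $F(\varepsilon)$ and $Z_\varepsilon$, and all moments of $\alpha_\varepsilon$ and $\beta_\varepsilon$, have asymptotic expansions in powers of $\varepsilon$. Let $Z(\varepsilon)$ be the expansion of $Z_\varepsilon$. Let $M(\varepsilon,w)$ and $L(\varepsilon,z)$ be the formal series obtained by expanding the moments in*

$$\sum_\kappa\frac{w^\kappa}{\kappa!}\int x^\kappa d\alpha_\varepsilon\qquad\text{and}\qquad\sum_\kappa\frac{z^\kappa}{\kappa!}\int y^\kappa d\beta_\varepsilon,$$

*respectively. Then, as formal series,*

$$L(\varepsilon,z)=\int\frac{e^{z\cdot y}\,d\nu(y)}{Z(\varepsilon)M(\varepsilon,\varepsilon y)},\qquad M(\varepsilon,w)=\int\frac{e^{w\cdot x}\,d\mu(x)}{Z(\varepsilon)L(\varepsilon,\varepsilon x)},\tag{2.3}$$

*and for every $(x,y)\in\Omega_\mu\times\Omega_\nu$,*

$$\rho_\varepsilon(x,y)\sim\frac{e^{\varepsilon x\cdot y}}{Z(\varepsilon)L(\varepsilon,\varepsilon x)M(\varepsilon,\varepsilon y)}.\tag{2.4}$$

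*Proof.* We use the inequality $|e^t-\sum_{j\le n}t^j/j!|\le|t|^{n+1}(1+e^t)$. With (2.1) and (2.2), it gives, for every polynomial $\varphi(x,y)$,

$$Z_\varepsilon^{-1}\int\varphi\,d\gamma(\varepsilon)=\sum_{j=0}^n\frac{\varepsilon^j}{j!}\iint\varphi\,(x\cdot y)^j\,d\alpha_\varepsilon d\beta_\varepsilon+O(\varepsilon^{n+1}).\tag{2.5}$$

Suppose that all moments have expansions with error $O(\varepsilon^n)$; this holds for $n=0$. The terms with $j\ge1$ then have expansions with error $O(\varepsilon^{n+1})$. Taking $\varphi=1$ gives such an expansion for $Z_\varepsilon^{-1}=1+O(\varepsilon)$. Taking $\varphi=\varphi(x)$ or $\varphi=\varphi(y)$ then gives one for every moment, which completes the induction. Finally, $\varphi=x\cdot y$ gives an expansion of a subgradient of the convex function $F$, and hence of $F$.

For $\varphi=\varphi(y)$, (2.5) is the formal identity

$$\int\varphi\,d\nu=Z(\varepsilon)\int\varphi(y)M(\varepsilon,\varepsilon y)\,d\beta_\varepsilon,$$

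with moments replaced by their expansions. It extends by linearity to formal series $\varphi$ with polynomial coefficients. The choice $\varphi=e^{z\cdot y}/(Z(\varepsilon)M(\varepsilon,\varepsilon y))$ gives the first identity in (2.3), and the second is symmetric.

Now fix $x\in\Omega_\mu$. The $\mu$-masses of the closed half-spaces containing $x$ have a positive lower bound. By (2.2), $\alpha_\varepsilon\to\mu$ in total variation, so $\hat\alpha_\varepsilon(\varepsilon y)\ge C^{-1}e^{\varepsilon x\cdot y}$ for all $y$ and all small $\varepsilon$. Since $\beta_\varepsilon=\nu/(Z_\varepsilon\hat\alpha_\varepsilon(\varepsilon y))$, we get $e^{\varepsilon x\cdot y}\beta_\varepsilon\le C\nu$. The same Taylor inequality now yields $\hat\beta_\varepsilon(\varepsilon x)\sim L(\varepsilon,\varepsilon x)$. Together with the symmetric statement, this proves (2.4). ∎

We also write the series (2.4) as $e^{\varepsilon x\cdot y-h}$, where $h=\sum_{k\ge1}h_k(x,y)\varepsilon^k$. Each $h_k$ is a polynomial of degree at most $k$. Up to sign and a term linear in $\varepsilon$, $h$ is the Taylor series of the sum of the two dual potentials, which are the unknowns of the ODE in [7].

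### 2.3 From pointwise to joint analyticity

We will repeatedly use three classical facts.

**(T1) Remez inequality** [1]. If a polynomial of degree at most $k$ is bounded by $1$ on a bounded set $E\subset\mathbb R^n$ of positive measure, then its coefficients are bounded by $C^k$. Here $C$ depends only on the measure of $E$ and on a ball containing $E$.

**(T2) Two-constants theorem** [16]. Let $\psi$ be holomorphic on $|\varepsilon|\le r$. If $|\psi|\le B$ on $[-r,r]$ and $|\psi|\le BK$ on the disc, with $K\ge1$, then $|\psi(\varepsilon)|\le BK^{2|\varepsilon|/r}$. Indeed, in either half-disc the harmonic measure of the arc is $\frac2\pi\left|\arg\frac{r+\varepsilon}{r-\varepsilon}\right|\le2|\varepsilon|/r$.

**(T3) Marcinkiewicz's theorem** [12]. A probability measure on $\mathbb R$ whose Laplace transform is, near $0$, the exponential of a polynomial is a Gaussian or a point mass. Consequently, if $\hat\mu$ is entire and zero-free, and $\max_{|w|\le R}\log|\hat\mu|\le CR^A$ for arbitrarily large $R$, then $\mu$ is Gaussian. This is because $\log\hat\mu$ is then a polynomial, by the Borel–Carathéodory inequality. In particular, $\hat\mu$ has a zero if $\mu$ has compact support.

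**Lemma 2.2.**

1. *If the series (2.4) has positive radius of convergence on a set of positive Lebesgue measure in $\mathbb R^{2d}$, then $Z$, $L$ and $M$ converge near the origin.*
2. *Suppose that $\varepsilon\mapsto\rho_\varepsilon(x,y)$ is real analytic at $0$ for all $(x,y)$ in a non-null subset of $\Omega_\mu\times\Omega_\nu$. Then there are $r,\delta\in(0,1)$ such that $L$ and $M$ are holomorphic and bounded by $2$ on $\{|\varepsilon|\le r,\ \max_i|z_i|\le\delta\}$. On this set, $L(\varepsilon,\cdot)=\hat\beta_\varepsilon$ and $M(\varepsilon,\cdot)=\hat\alpha_\varepsilon$ for real $\varepsilon$.*

*Proof.* (1) On some bounded set of positive measure, $|h_k|\le C^k$ for all $k$. By (T1), the coefficients of $h_k$ are at most $C^k$. Since $L(\varepsilon,0)=M(\varepsilon,0)=1$, these are exactly the coefficients of total degree $k$ of $\log Z$, $\log L$ and $\log M$.

(2) By (1), there are $r>0$ and a bounded non-null set on which the two sides of (2.4) are equal for all $\varepsilon\in[-r,r]$. Take a ball containing this set and the origin. After decreasing $r$, both sides are real analytic in $(x,y)$ on the intersection of this ball with $\Omega_\mu\times\Omega_\nu$. That intersection is convex, so the two sides agree near the origin.

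By (2.1), the moments of $\beta_\varepsilon$ are therefore the derivatives of $L(\varepsilon,\cdot)$ at $0$ when $\varepsilon\neq0$. For $\varepsilon=0$ this holds by definition. Cauchy's estimates give a uniform exponential moment, and hence $L(\varepsilon,\cdot)=\hat\beta_\varepsilon$ on a fixed polydisc. The same applies to $M$. ∎

In case (2), we also take $r$ so small that the factor $e^{C|\varepsilon|}$ in (2.2) is at most $2$.

## 3 Analyticity of the curve of solutions

### 3.1 Formulation

We compare three conditions.

- **(A)** Near $\varepsilon=0$, $\gamma(\varepsilon)$ is the sum of a power series that converges in total variation.
- **(B)** The function $\varepsilon\mapsto\rho_\varepsilon(x,y)$ is real analytic at $0$ for all $(x,y)$ in a subset of $\Omega_\mu\times\Omega_\nu$ that is not Lebesgue null.
- **(C)** There are $0\le d'\le d$ and an invertible matrix $T$ such that $T_\#\mu=\mu'\otimes\mu''$ and $(T^{-\top})_\#\nu=\nu'\otimes\nu''$, where $\mu',\nu'$ are Gaussian on $\mathbb R^{d'}$ and $\mu'',\nu''$ are compactly supported on $\mathbb R^{d-d'}$.

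The change of variables in (C) preserves $x\cdot y$. The following implications use only standard arguments and are proved in Appendix A.

**Proposition 3.1.** *(C) implies (A), and (A) implies (B).*

The rest of this section is devoted to deducing (C) from (B).

### 3.2 Marginals in $\mathbb R^d$

Call a unit vector $e$ a *thick direction* of $\nu$ if there are a ball $B$ and constants $a,q>0$ such that

$$\nu\ge e^{-a(1+|y|)^q}\,dy\qquad\text{on }B+\mathbb R_+e.$$

Let $V_\nu$ be the span of the thick directions. Call $\nu$ *regular* if its support lies within bounded distance of $V_\nu$.

Every compactly supported measure is regular, with $V_\nu=\{0\}$. If the lower bound holds on an open cone, as it does for Gaussian mixtures and products of exponential laws, then $\nu$ is regular with $V_\nu=\mathbb R^d$.

**Lemma 3.2.** *Assume (B), and let $e$ be a thick direction of $\nu$. Then $\Lambda=\log\hat\mu$ satisfies $\partial_e\Lambda(w)=\Sigma_\mu e\cdot w$ near $0$.*

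*Proof.* Rotate so that $e$ is the first basis vector, and write $w=(w_1,w')$. Set

$$N(\varepsilon,w)=\frac1{Z(\varepsilon)M(\varepsilon,w)}=\sum N_{ij\kappa}\,\varepsilon^iw_1^j(w')^\kappa,\qquad N(\varepsilon,\varepsilon y)=\sum_kb_k(y)\varepsilon^k.$$

The coefficients of the polynomial $b_k$ are the $N_{ij\kappa}$ with $i+j+|\kappa|=k$. By Lemma 2.2, they are at most $A^k$ for some $A\ge1$.

*Step 1: an $L^2$ bound.* We claim that

$$\|b_k\|_{L^2(\nu)}\le(C\log k)^k\qquad(k\ge3).\tag{3.1}$$

We may assume that this norm is at least $1$. By Lemma 2.2, $\psi(\varepsilon)=\int b_k\,d\beta_\varepsilon$ extends holomorphically to $|\varepsilon|\le r$, where it is bounded by $C^kk!$. On $[-r,r]$ it is bounded by $2\|b_k\|_{L^2(\nu)}$, because of (2.2). Hence (T2) gives

$$|\psi(\varepsilon)|\le C^k\|b_k\|_{L^2(\nu)}\qquad\text{for }|\varepsilon|=r/\log k.$$

By (2.3), the $k$-th Taylor coefficient of $\psi$ is $\|b_k\|^2_{L^2(\nu)}$. Cauchy's estimate now proves (3.1).

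*Step 2: $N$ is entire in $w_1$.* There is a fixed ball $B'\subset\mathbb R^{d-1}$ such that, for large $k$, $\nu\ge C^{-k}dy$ on $[k^{1/q},2k^{1/q}]\times B'$. By (3.1) and Chebyshev's inequality, $|b_k(k^{1/q}t,y')|\le(C\log k)^k$ on at least half of $[1,2]\times B'$. Thus (T1) gives

$$|N_{ij\kappa}|\le(C\log k)^k\,k^{-j/q},\qquad k=i+j+|\kappa|.\tag{3.2}$$

Given $R\ge1$, choose $\theta>0$ with $(4AR)^\theta\le2$. Let $|w_1|\le R$ and $|\varepsilon|,|w'|\le1/(4A)$. A term of $N$ with $j\le\theta k$ is at most $4^{-k}(4AR)^j\le2^{-k}$. By (3.2), a term with $j>\theta k$ is at most $(CRk^{-\theta/q}\log k)^k$.

Hence $N$ is holomorphic for small $(\varepsilon,w')$ and all $w_1\in\mathbb C$. The case $j=k$ of (3.2) also shows that $t\mapsto N(0,te)$ has finite order.

*Step 3: $x\cdot e$ is Gaussian under $\mu$.* The convex set $\Omega_\nu$ contains $0$ and has $e$ as a recession direction, so it contains $\mathbb R_+e$. For small $\varepsilon>0$, the transform $\hat\alpha_\varepsilon(te)$ is therefore finite and holomorphic on $\operatorname{Re}t>-\delta$. The identity

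$$N(\varepsilon,te)\,Z(\varepsilon)\,\hat\alpha_\varepsilon(te)=1$$

continues to this half-plane, so $N(\varepsilon,te)$ has no zero there. By Hurwitz's theorem, neither has $N(0,te)$. Using $\varepsilon<0$ gives the same conclusion on $\operatorname{Re}t<\delta$.

So $N(0,te)$ is zero-free and of finite order, and is thus the exponential of a polynomial. It equals $1/\hat\mu(te)$ near $0$, and (T3) applies.

*Step 4: the transverse variables.* For small real $\varepsilon$ and $w$, the Cauchy–Schwarz inequality gives

$$|\hat\alpha_\varepsilon(w+te)|\le2\hat\mu(2w)^{1/2}\hat\mu(2(\operatorname{Re}t)e)^{1/2}\le Ce^{C|t|^2}.$$

This function of $t$ is entire, and it is zero-free by Step 2. Its logarithm is therefore a polynomial of degree at most two. Hence $\partial_{w_1}^3\log M=0$, and in particular

$$\Lambda(w)=\Lambda_0(w')+\Lambda_1(w')w_1+\Lambda_2(w')w_1^2.$$

By (2.5), the means of $\alpha_\varepsilon$ and $\beta_\varepsilon$ are $O(\varepsilon)$, and then $O(\varepsilon^2)$. So $L(\varepsilon,\varepsilon x)=1+\frac12\varepsilon^2x\cdot\Sigma_\nu x+O(\varepsilon^3)$. By (2.3), the coefficient of $\varepsilon^2$ in $\log M$ is, up to an additive constant,

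$$-\tfrac12\left(\operatorname{tr}(\Sigma_\nu D^2\Lambda)+\nabla\Lambda\cdot\Sigma_\nu\nabla\Lambda\right).$$

Its coefficient of $w_1^4$ is $-\frac12\nabla\Lambda_2\cdot\Sigma_\nu\nabla\Lambda_2$, and this must vanish. As $\Sigma_\nu$ is positive definite, $\Lambda_2$ is constant.

Convexity of $\Lambda$ now says that $D^2\Lambda_0+w_1D^2\Lambda_1$ is positive semidefinite for all real $w_1$. So $\Lambda_1$ is affine, and therefore so is $\partial_e\Lambda$. Since $\nabla\Lambda(0)=0$ and $D^2\Lambda(0)=\Sigma_\mu$, the lemma follows. ∎

**Theorem 3.3.** *If $\mu$ and $\nu$ are regular, then (A), (B) and (C) are equivalent. If $V_\nu=\mathbb R^d$, then no regularity of $\mu$ is needed, and the three conditions hold exactly when both marginals are Gaussian.*

*Proof.* Assume (B). For small $u\in V_\nu$ and $v\in(\Sigma_\mu V_\nu)^\perp$, Lemma 3.2 gives

$$\Lambda(u+v)=\tfrac12u\cdot\Sigma_\mu u+\Lambda(v).$$

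With respect to $\mathbb R^d=\Sigma_\mu V_\nu\oplus V_\nu^\perp$, the measure $\mu$ is thus the product of a nondegenerate Gaussian on the first summand and some measure on the second. The symmetric statement holds for $\nu$.

If $V_\nu=\mathbb R^d$, then $\mu$ is Gaussian. Hence $V_\mu=\mathbb R^d$, and $\nu$ is Gaussian too.

Now let both measures be regular. The support of $\mu$ contains a translate of $\Sigma_\mu V_\nu$, so $\Sigma_\mu V_\nu\subset V_\mu$. Likewise $\Sigma_\nu V_\mu\subset V_\nu$. Comparing dimensions shows that both inclusions are equalities. Therefore $\mu$ factors along $V_\mu\oplus V_\nu^\perp$ and $\nu$ factors along $V_\nu\oplus V_\mu^\perp$. The first factors are Gaussian, and the second are bounded by regularity. The two decompositions are dual to each other, which is (C). ∎

### 3.3 Arbitrary marginals on the line

On the line we can remove the regularity assumption, and so allow discrete laws and arbitrarily thin or lacunary tails. The first lemma shows that the singularities coming from a zero of $\hat\mu$ cannot cancel. It uses only the formal identities (2.3).

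**Lemma 3.4.** *Let $d=1$. Suppose that $Z$, $L$ and $M$ converge near the origin, and that $M$ extends holomorphically to a neighbourhood of $\{0\}\times\mathbb C$. If $M(0,\cdot)$ has a zero, then $\nu$ has compact support.*

*Proof.* Let $w_0$ be a zero; note that $w_0\ne0$. Choose $R>3|w_0|$ such that $M(0,\cdot)$ has no zero on $|w|=R$. For small $\varepsilon$, let $W(\varepsilon,\cdot)$ be the monic polynomial whose roots are the zeros of $M(\varepsilon,\cdot)$ in $|w|<R$, with multiplicity. Its coefficients are holomorphic in $\varepsilon$, and $W/M$ is holomorphic and zero-free for $|w|<R$.

By Puiseux's theorem, there is $m\ge1$ such that $W$ has a root $\omega$ which is holomorphic in $\varepsilon^{1/m}$ and equals $w_0$ at $0$. We use $s=\varepsilon^{1/m}\omega^{-1/m}$ as local coordinate, so that

$$\varepsilon=s^m\omega(s),\qquad W(\varepsilon,\omega(s)\xi)=(1-\xi)Q(s,\xi).$$

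Here $Q$ is a polynomial in $\xi$ with coefficients holomorphic in $s$. We can then write

$$\frac{Q(s,\xi)}{M(\varepsilon,\omega(s)\xi)}=U(s)\left(\frac1{1-\xi}-J(s,\xi)\right),\tag{3.3}$$

where $U$ is holomorphic with $U(0)\ne0$, and $J$ is holomorphic on $\{|s|\le\tau,\ |\xi|\le2\}$ for some $\tau>0$.

Substitute $\xi=s^my$, so that $\omega(s)\xi=\varepsilon y$, and integrate (3.3) term by term against $\nu$. By (2.3), each series

$$\int\frac{y^l\,d\nu}{M(\varepsilon,\varepsilon y)}=Z(\varepsilon)\,\partial_z^lL(\varepsilon,0)$$

converges. The integral of the left side of (3.3) is a finite combination of these with holomorphic coefficients, so it converges too. Dividing it by $U$, absorbing the result into $J$ and decreasing $\tau$, we obtain

$$\sum_ks^{mk}\int y^kd\nu=\int J(s,s^my)\,d\nu.$$

The coefficient of $s^i\xi^j$ in $J$ is at most $C\tau^{-i}2^{-j}$. Comparing coefficients of $s^{mk}$ for even $k$ gives

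$$\int y^kd\nu\le C\sum_{j=0}^k\tau^{-m(k-j)}2^{-j}\int|y|^jd\nu\le C(k+1)\left(\tau^{-mk}+2^{-k}\int y^kd\nu\right).$$

For large $k$, the last term can be absorbed on the left. Taking $k$-th roots shows that $|y|\le\tau^{-m}$ holds $\nu$-almost surely. ∎

The second lemma excludes pairs such as two Poisson laws or two exponential laws.

**Lemma 3.5.** *Let $d=1$ and assume (B). There are $C,A>0$ such that, for all $R\ge1$ and all four choices of signs,*

$$\min\{\hat\mu(\pm R),\hat\nu(\pm R)\}\le\exp(CR^A).$$

*Proof.* Condition (B) is preserved by reflecting either marginal, so we take both signs positive. Let $S=2R$.

For $0<\varepsilon\le r$ and $x,y\ge2S/\varepsilon$, we have $\varepsilon xy\ge S(x+y)$. By (2.1) and (2.2),

$$\int_{x\ge2S/\varepsilon}e^{Sx}d\alpha_\varepsilon\int_{y\ge2S/\varepsilon}e^{Sy}d\beta_\varepsilon\le Z_\varepsilon^{-1}\le2.$$

Let $n$ be an integer, to be chosen below, and put $K=3\exp(2S^24^n/r)$. Then

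$$\min\{\hat\alpha_\varepsilon(S),\hat\beta_\varepsilon(S)\}\le K\qquad\text{for }r4^{-n}\le\varepsilon\le r.\tag{3.4}$$

We will transfer this bound to $\varepsilon=0$.

The Möbius map

$$\chi(\zeta)=\frac{2\delta S\zeta}{S+\delta-(S-\delta)\zeta}$$

sends the unit disc onto the disc with diameter $[-\delta,S]$, and $|\chi|\le\delta$ on $|\zeta|\le1/3$. Write

$$M(\varepsilon,\chi(\zeta))=\sum_lc_l(\varepsilon)\zeta^l,\qquad L(\varepsilon,\chi(\zeta))=\sum_l\tilde c_l(\varepsilon)\zeta^l.$$

The functions $c_l$ and $\tilde c_l$ are holomorphic and bounded by $2\cdot3^l$ on $|\varepsilon|\le r$.

If $\hat\alpha_\varepsilon(S)\le K$, then $|\hat\alpha_\varepsilon|\le K$ on the strip $-\delta\le\operatorname{Re}w\le S$, and so $|c_l(\varepsilon)|\le K$ for every $l$. By (3.4), the two closed sets $\{\sup_l|c_l|\le K\}$ and $\{\sup_l|\tilde c_l|\le K\}$ therefore cover $[r4^{-n},r]$. One of them, say the first, fills at least half of the interval $r4^{-j}[\frac14,\frac12]$ for at least $n/2$ of the indices $0\le j<n$.

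We now use a standard estimate. There is an absolute constant $\theta<1$ such that

$$\max_{|z|\le1/4}u\le\theta\max_{|z|\le1}u\tag{3.5}$$

whenever $u\ge0$ is continuous and subharmonic on the closed unit disc and vanishes on a closed set $E\subset[\frac14,\frac12]$ of length at least $\frac18$. To see this, let

$$G(z)=\int_E\log\left|\frac{1-tz}{z-t}\right|dt.$$

This function is continuous, harmonic off $E$, and zero on the unit circle. For absolute constants $c_0,C_0>0$, it is at most $C_0$ on the disc and at least $c_0$ on $|z|\le\frac14$. The maximum principle gives $u\le(1-G/C_0)\max u$, which proves (3.5).

For $l\ge1$, apply (3.5) at each of the scales found above to $u_l=l^{-1}\log^+(|c_l|/K)\le\log3$. We get $u_l(0)\le\theta^{n/2}\log3$. Choose $n\le C(1+\log R)$ so that this is at most $\delta/(5R)$. Then

$$|c_l(0)|\le Ke^{l\delta/(5R)},\qquad\log K\le CR^A.$$

On the other hand,

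$$\chi^{-1}(R)=1-\frac{2\delta}{2R+3\delta}\le e^{-2\delta/(5R)}.$$

So $\hat\mu=M(0,\cdot)$ continues analytically along $[0,R]$, and its value at $R$ is at most $CRK$. By Landau's theorem [18, Chapter II, Theorem 5b], the Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence. Hence $\hat\mu(R)$ is finite and at most $CRK$. ∎

**Theorem 3.6.** *Let $d=1$. Each of (A) and (B) holds if and only if $\mu$ and $\nu$ are both compactly supported or both Gaussian.*

*Proof.* By Proposition 3.1, it suffices to deduce (C) from (B). By Lemma 3.5, for each $R$ one of the two Laplace transforms is at most $\exp(CR^A)$ at both $R$ and $-R$. After exchanging the marginals if necessary, this holds for $\hat\mu$ along a sequence $R\to\infty$. In particular, $\hat\mu$ is entire.

If $\hat\mu$ has no zero, then $\mu$ is Gaussian by (T3), and $\nu$ is Gaussian by Theorem 3.3.

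Suppose that $\hat\mu$ has a zero. The coefficient of $w^l$ in $M(\varepsilon,w)$ is at most $2\delta^{-l}$ for $|\varepsilon|\le r$. For real $\varepsilon$ it is at most $2\int|x|^ld\mu/l!\le C_RR^{-l}$, for every $R\ge1$. By (T2), it is at most $C_R(R\delta)^{-l/2}$ for $|\varepsilon|\le r/4$. So $M$ is holomorphic on $\{|\varepsilon|<r/4\}\times\mathbb C$, and $\nu$ has compact support by Lemma 3.4.

But then $\hat\nu$ is entire and has a zero, by (T3). The same argument shows that $\mu$ has compact support. ∎

## 4 Divergence of the Taylor series

A function that is not analytic may still have a convergent Taylor series. We now rule this out for *light-tailed* measures, meaning those with $\int e^{|x|^p}d\mu<\infty$ for some $p>1$. For such measures $|\hat\mu(w)|\le C\exp(|w|^{p'})$, where $p'=p/(p-1)$. The results of this section concern only the coefficients, so they apply equally if one restricts to $\varepsilon\ge0$.

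### 4.1 The density

**Lemma 4.1.** *Let $d=1$ and let $\mu$ be light-tailed. If $Z$, $L$ and $M$ converge near the origin, then $M$ extends holomorphically to a neighbourhood of $\{0\}\times\mathbb C$.*

*Proof.* Write $M=\sum_kM_k(w)\varepsilon^k$. By (2.3), $M_k(w)=\int e^{wx}a_k(x)\,d\mu$ for polynomials $a_k$ with $|a_k(x)|\le C^k(1+|x|)^k$. Thus $M_k$ is entire, and $\|a_k\|_{L^2(\mu)}\le(Ck)^k$.

By Cauchy–Schwarz, $|M_k|\le(Ck)^k$ on $|w|=k^{1/p'}$. By convergence, $|M_k|\le C^k$ on a circle $|w|=\delta$ with $\delta<1$. For fixed $R>\delta$ and large $k$, Hadamard's three circles theorem gives

$$\max_{|w|=R}|M_k|\le C^k(R/\delta)^{p'k}.$$

So the series converges for $|w|\le R$ when $\varepsilon$ is small. ∎

**Theorem 4.2.** *Let $\mu$ be light-tailed and not Gaussian. Assume one of the following:*

1. *$d=1$, and $\mu,\nu$ are not both compactly supported;*
2. *$d$ is arbitrary, and $\nu$ is Gaussian.*

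*Then the Taylor series (2.4) has radius of convergence zero at Lebesgue almost every $(x,y)$.*

*Proof.* Suppose not. Then $Z$, $L$ and $M$ converge near the origin, by Lemma 2.2. By (T3), the entire function $\hat\mu$ has a zero.

In case (1), Lemmas 4.1 and 3.4 show that $\nu$ has compact support. So $\nu$ is also light-tailed and not Gaussian, and the same lemmas show that $\mu$ has compact support. This is a contradiction.

In case (2), a change of variables as in (C) makes $\nu$ standard Gaussian, and leaves $\hat\mu$ entire with a zero. Write $N=1/(ZM)=\sum_iN_i(w)\varepsilon^i$, so that $N_0=1/\hat\mu$. For polynomials $\varphi$,

$$\int e^{z\cdot y}\varphi(y)\,d\nu=e^{z\cdot z/2}(e^{\Delta/2}\varphi)(z).$$

Hence (2.3) becomes

$$L(\varepsilon,z)=e^{z\cdot z/2}\tilde N(\varepsilon,\varepsilon z),\qquad\text{where }\tilde N=\sum_i\tilde N_i(w)\varepsilon^i:=e^{\varepsilon^2\Delta/2}N.$$

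The coefficient of $\varepsilon^iw^\kappa$ in $\tilde N$ equals that of $\varepsilon^{i+|\kappa|}z^\kappa$ in $e^{-z\cdot z/2}L$. So $\tilde N$ also converges near the origin.

Fix $j\ge1$ and $w$ in a small polydisc. The coefficient of $\varepsilon^{2j}$ in $e^{t\varepsilon^2\Delta/2}N=e^{(t-1)\varepsilon^2\Delta/2}\tilde N$ is the polynomial

$$u(t)=\sum_{l=0}^j\frac{t^l}{2^ll!}\Delta^lN_{2j-2l}(w)=\sum_{l=0}^j\frac{(t-1)^l}{2^ll!}\Delta^l\tilde N_{2j-2l}(w).$$

By Cauchy's estimates, its Taylor coefficients of order $l$ at $0$ and at $1$ are at most $C^jl!$.

Choose positive integers $a,b\le j/2+1$ with $a+b=j+1$. The coefficient of $t^j$ in $u$ is the sum of the residues of $u(t)t^{-a}(t-1)^{-b}$ at $0$ and $1$. These involve only Taylor coefficients of order at most $j/2$, multiplied by binomial coefficients of size at most $2^j$. Therefore

$$|\Delta^jN_0(w)|\le C^jj^{3j/2}.\tag{4.1}$$

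Consider the functions $j^{-1}\log\left(|\Delta^jN_0|/(2j)!\right)$ on the connected open set $D=\{\hat\mu\ne0\}\subset\mathbb C^d$, which contains $\mathbb R^d$. They are subharmonic or identically $-\infty$, and by Cauchy's estimates they are locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [8, Theorem 4.1.9]. The second alternative is excluded by (4.1). Consequently

$$v(s,w)=\sum_{j\ge0}\frac{(-1)^js^{2j}}{(2j)!}\Delta^jN_0(w)$$

converges locally uniformly on $\mathbb C\times D$.

The restriction of $v$ to $\mathbb R^{1+d}$ is harmonic on the whole space. By Poisson's formula on large balls, it extends to an entire function on $\mathbb C^{1+d}$. Thus $1/\hat\mu=v(0,\cdot)$ is entire, which is impossible because $\hat\mu$ has a zero. ∎

### 4.2 The optimal cost

**Corollary 4.3.** *Let $\mu,\nu$ be as in Theorem 4.2. For Lebesgue almost every $(s,x_0,y_0)\in(0,1)\times\mathbb R^{2d}$, the Taylor series at $0$ of the optimal cost (1.1) between*

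$$\mu_s=(1-s)\mu+s\delta_{x_0}\qquad\text{and}\qquad\nu_s=(1-s)\nu+s\delta_{y_0}$$

*has radius of convergence zero.*

*Proof.* All computations are with formal series. Let $\rho=e^{\varepsilon x\cdot y-h}$. By (2.3), $\int\rho\,d\mu=\int\rho\,d\nu=1$. By (2.5), the series of $F$ satisfies $\partial_\varepsilon F=\iint(x\cdot y)\rho\,d\mu d\nu$. Differentiate $\iint\rho\,d\mu d\nu=1$ in $\varepsilon$, and use that $h$ is a sum of a function of $x$ and a function of $y$. This gives

$$F=\iint h\,d\mu d\nu.$$

This identity and the marginal identities are unaffected by translations, so they also hold for the uncentered pair $\mu_s,\nu_s$.

Let $r_k$ be the coefficient of $\varepsilon^k$ in $\exp(\varepsilon x\cdot y-\sum_{j<k}h_j\varepsilon^j)$. The marginal identities for $\mu_s,\nu_s$ give the recursion

$$h_k=\int r_k\,d\mu_s+\int r_k\,d\nu_s-\iint r_k\,d\mu_sd\nu_s.\tag{4.2}$$

By induction, $h_k$ is a polynomial of degree at most $2k$ in $(x,y,x_0,y_0)$ and at most $4k-2$ in $s$. So the $k$-th coefficient $F_k$ of $F$ is a polynomial of degree at most $6k$ in $(s,x_0,y_0)$.

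Let a dot denote $\partial_s$ at $s=0$, and put $\pi=\mu_s\otimes\nu_s$. The marginal identities give $\int\rho\,d\dot\pi=0$. Differentiating $\int\rho\,d\pi=1$ therefore gives $\int\dot h\,d\pi=\int\dot h\rho\,d\pi=0$. Hence

$$\dot F=\int h\,d\dot\pi=h(x_0,y_0)-F.\tag{4.3}$$

If the corollary failed, (T1) would bound all coefficients of the polynomial $F_k$ by $C^k$. By (4.3), the same would hold for the polynomials $h_k$ of the pair $\mu,\nu$. This contradicts Theorem 4.2. ∎

## 5 Examples

### 5.1 Two points and a Gaussian

Let $\mu=\frac12(\delta_{-1}+\delta_1)$ and let $\nu$ be standard Gaussian. By symmetry $\alpha_\varepsilon=\mu$, and

$$F(\varepsilon)=\int\log\cosh(\varepsilon y)\,d\nu\sim\frac{\varepsilon^2}2-\frac{\varepsilon^4}4+\frac{\varepsilon^6}3-\frac{17\varepsilon^8}{24}+\frac{31\varepsilon^{10}}{15}-\cdots.$$

The modulus of the coefficient of $\varepsilon^{2k}$ is asymptotic to $(2/\pi)^{2k}(2k-1)!!/k$. Here the cost series diverges without any perturbation.

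On the lines $x=\pm1$, the density is $e^{\varepsilon xy}/\cosh(\varepsilon y)$, whose series has radius $\pi/(2|y|)$. So the exceptional null set in Theorem 4.2 cannot be dropped, and for singular marginals it may carry the coupling. The failure of (A) involves no exceptional set.

### 5.2 Discretized marginals

Let $\mu,\nu$ be as in Theorem 4.2. Examples are two non-Gaussian finite mixtures of Gaussians on the line, or the uniform measure on a cube and a Gaussian in $\mathbb R^d$. Approximate them by finitely supported measures whose moments converge.

Each discrete problem has a convergent series, by Proposition 3.1. By (4.2), its coefficients converge to the $h_k$ of the limit pair. Hence, at almost every $(x,y)$, no bound $|h_k(x,y)|\le C^k$ holds uniformly along the discretization.

### 5.3 Gaussian crosses

Regularity cannot be omitted from Theorem 3.3 when $d\ge2$. Let $G$ be a standard Gaussian variable. Let $\mu$ be the equal mixture of the laws of $(G,0)$ and $(0,G)$, and let $\nu$ be the equal mixture of the laws of $(G,G)$ and $(G,-G)$. If $s$ and $t$ denote the values of $G$ at $x$ and $y$, then $x\cdot y=\pm st$ on each pair of lines.

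The optimal density for two standard Gaussians on the line has the form $m_\varepsilon(s,t)=\exp(\varepsilon st-\lambda_\varepsilon(s^2+t^2)-\lambda'_\varepsilon)$. The function

$$\exp\left(\varepsilon x\cdot y-\lambda_\varepsilon(|x|^2+\tfrac12|y|^2)-\lambda'_\varepsilon\right)$$

equals $m_\varepsilon(s,\pm t)$ on each pair of lines. It therefore has the correct marginals and is the density of $\gamma(\varepsilon)$. Thus (A) holds. Condition (C) fails, because the support of $\mu$ is unbounded and is not a union of parallel lines.

**Remark 5.1.** Three questions remain open. The first is the classification of irregular pairs when $d\ge2$. The second concerns pairs such as two Poisson laws: Theorem 3.6 shows that the series does not represent the solution near $0$, but we have not shown that it diverges. The third is whether Corollary 4.3 holds without the generic perturbation.

## Appendix A Proof of Proposition 3.1

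**(C) implies (A).** The solution of a product problem is the product of the solutions, since that product has a density of the required form. So we may treat the two factors separately.

For Gaussians, linear changes of $x$ and $y$ make both marginals standard and turn $x\cdot y$ into $\sum_i\sigma_ix_iy_i$. In the $i$-th coordinate pair, the solution is Gaussian with correlation

$$\frac{2\sigma_i\varepsilon}{1+\sqrt{1+4\sigma_i^2\varepsilon^2}}$$

(see [9]). Its Lebesgue density is holomorphic for small $\varepsilon$ and has an integrable majorant, which gives (A).

For compact supports we argue as in [3, 4]. In spaces of continuous functions on the supports, consider the system

$$f(x)=\log\frac{\int e^{\varepsilon x\cdot y-g(y)}d\nu}{\int e^{-g}d\nu},\qquad g(y)=\log\frac{\int e^{\varepsilon x\cdot y-f(x)}d\mu}{\int e^{-f}d\mu}.$$

The right sides are holomorphic near $(\varepsilon,f,g)=0$ and vanish identically when $\varepsilon=0$. The implicit function theorem gives a holomorphic solution, which is real for real $\varepsilon$. The marginals of $e^{\varepsilon x\cdot y-f-g}\mu\otimes\nu$ are multiples of $\mu$ and $\nu$. After normalization, this measure is therefore $\gamma(\varepsilon)$, and (A) follows.

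**(A) implies (B).** Fix $(x,y)\in\Omega_\mu\times\Omega_\nu$ and a sequence of nonzero reals $\varepsilon_n\to0$. It suffices to find a function, holomorphic near $0$, that equals $\rho_{\varepsilon_n}(x,y)$ at $\varepsilon_n$ for large $n$. Such a function must be the sum of the series (2.4), and the sequence is arbitrary.

By (A), the density of $\gamma(\varepsilon)$ is a series $\tilde\rho_\varepsilon=\sum_k\rho^{(k)}\varepsilon^k$ with $\Theta=\sum_kr^k|\rho^{(k)}|\in L^1(\mu\otimes\nu)$ for some $r>0$. Call $x'$ *good* if $\Theta(x',\cdot)\in L^1(\nu)$ and, for $\varepsilon=0$ and every $\varepsilon_n\in[-r,r]$, we have $f(x')<\infty$ and $\tilde\rho_\varepsilon(x',\cdot)=\rho_\varepsilon(x',\cdot)$ $\nu$-almost everywhere. Then $\mu$-almost every point is good. For good $x_0$ and $\varepsilon=\varepsilon_n$,

$$e^{f(x)-f(x_0)}=\int e^{\varepsilon(x-x_0)\cdot y'}\tilde\rho_\varepsilon(x_0,y')\,d\nu(y').\tag{A.1}$$

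The point $x$ lies in the convex hull of finitely many good points $x_i$. For each of them, and for $\nu$-almost every $y'$,

$$e^{\varepsilon(x_i-x_0)\cdot y'}\tilde\rho_\varepsilon(x_0,y')=c_i(\varepsilon)\tilde\rho_\varepsilon(x_i,y')$$

at every $\varepsilon_n$. Evaluating at one such $y'$ shows that $c_i$ can be taken holomorphic near $0$. By the identity theorem, the relation then holds for all small complex $\varepsilon$. By convexity of the exponential, the integrand in (A.1) is thus dominated by $C\sum_i\Theta(x_i,\cdot)$, so the integral is holomorphic near $0$.

Hence $f(x)-f(x_0)$ agrees along $\varepsilon_n$ with a holomorphic function. For almost every $(x_0,y_0)$, so do $g(y)-g(y_0)$ and

$$f(x_0)+g(y_0)=\varepsilon x_0\cdot y_0-\log\tilde\rho_\varepsilon(x_0,y_0).$$

Adding the three proves the claim. ∎

## References

[1] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Izv. Akad. Nauk SSSR Ser. Mat.* 37, 1973.

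[2] C. Cardoso-Perelló, A. González-Sanz and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191.

[3] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52, 2020.

[4] G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* 62, 2023.

[5] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280, 2021.

[6] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

[7] J. Z.-G. Hiew, L. Nenna and B. Pass. An ordinary differential equation for entropic optimal transport and its linearly constrained variants. arXiv:2403.20238.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

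[9] H. Janati, B. Muzellec, G. Peyré and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.

[10] S. Kovalevskaya. Zur Theorie der partiellen Differentialgleichungen. *J. Reine Angew. Math.* 80, 1875.

[11] P. Lelong. On a problem of M. A. Zorn. *Proc. Amer. Math. Soc.* 2, 1951.

[12] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[13] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.

[14] R. Pérez-Marco. Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.* 157, 2003.

[15] G. Peyré. *Optimal Transport for Machine Learners*. arXiv:2505.06589.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[17] J. Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.* 22, 1969.

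[18] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
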